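# The Exact Gap Between Scalar and Matrix Gain-Scheduling of Passive LTI Subcontrollers

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much design freedom scheduling matrices add to scalar scheduling signals. The subcontrollers are linear time-invariant and very strictly passive (VSP). The scheduling signals are exogenous and bounded, and neither their rates nor the number of subcontrollers is limited. The controllers to be approximated are linear and time-varying, with $n$ channels, bounded uniformly continuous coefficients, and exponentially fading memory. Such a controller is shown to be an induced $\mathcal L_2$-norm limit of controllers having $k$ scheduling signals per subcontroller if and only if its dissipation has Schmidt number at most $k$. Scalar scheduling therefore corresponds to separability between time and channels, while diagonal scheduling matrices approximate every passive controller in the class. Among the controllers in the class with VSP constants $\delta$ and $\varepsilon$, the largest distance to scalar scheduling is exactly $\max\{0,\sqrt{1-4\delta\varepsilon}-1/n\}/(2\varepsilon)$. This error can be approached without preview.

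## I. Introduction

Passivity-based control is attractive because closed-loop stability rests on an input-output inequality rather than on accurate plant parameters. Gain-scheduling can be made compatible with this inequality. In [1], [2], the input and output of each subcontroller are multiplied by the same scalar signal, and the resulting controller is shown to be input strictly passive [1] and very strictly passive (VSP) [2]. In [3], Moalemi and Forbes replace the scalar signal by a matrix and its transpose, and show that the VSP property is retained. QSR-dissipative subsystems are treated in [4].

In [3], [4], the benefit of scheduling matrices is demonstrated by simulation with a given set of subcontrollers. This leaves a structural question. *Could scalar scheduling imitate any matrix-scheduled controller if it were given more, or better, subcontrollers? If not, how far can it fall short?* The question is of interest for linear time-invariant (LTI) subcontrollers, since a time-varying subcontroller could absorb its own scheduling matrix.

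A scheduling matrix acts as the time-variable transformer of [5]. Passive time-varying networks are synthesized in [6], [7], but without restriction to a parallel bank or to scalar signals. The answer given here instead involves separability and the Schmidt number, which originate in quantum information [8]–[10] and are applied to matrix-valued kernels in [11]. The operator-norm ball of separable matrices around the identity is known to have radius $1/n$, where $n$ is the smaller of the two dimensions [12]–[14]. An extension to C\*-algebras is given in [15]. These results decompose a positive operator into positive terms. They do not provide causal systems or time-invariant subcontrollers.

The contribution of this paper is to answer the question for exogenous scheduling signals and for linear controllers with bounded, uniformly continuous coefficients and exponentially fading memory. First, the controllers that can be approximated using $k$ signals per subcontroller are characterized for every $k$. Second, diagonal scheduling matrices are shown to approximate every passive controller of this kind without preview. Third, the worst-case error of scalar scheduling is computed exactly from the VSP constants. All approximations hold in the induced $\mathcal L_2$ norm over the infinite horizon.

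Section II collects notation and definitions, and Section III formulates the problem. The three theorems are proved in Section IV. Section V gives two-channel examples, and Section VI concludes.

## II. Preliminaries

### A. Notation

The imaginary unit is $\jmath$, the identity is $I$, and $(\cdot)^*$ is the adjoint. The standard basis vectors are $e_p$, their sum is $\mathbf e$, and $E_{pq}=e_pe_q^{\mathsf T}$. Signals may be complex, with $\langle u,y\rangle=\int_0^\infty u^*y\,dt$, and a subscript $T$ denotes truncation to $[0,T]$. Operator norms and distances are induced by $\mathcal L_2$. Initial states are zero, and LTI systems are finite-dimensional and exponentially stable. The scalar filter with impulse response $e^{-at}$ is $\mathcal F_a$. A function written beside an operator acts by multiplication.

For a kernel $\kappa$, let $(\mathcal V[\kappa]u)(t)=\int_0^t\kappa(t,\tau)u(\tau)\,d\tau$. The Schur test gives

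$$
\|\mathcal V[\kappa]\|^2\le\Big(\sup_t\int_0^t\|\kappa(t,\tau)\|\,d\tau\Big)\Big(\sup_\tau\int_\tau^\infty\|\kappa(t,\tau)\|\,dt\Big).\tag{1}
$$

### B. Definitions

**Definition 1 (Regular Operator).** An operator $\mathcal G=D+\mathcal V[g]$ is *regular* if $D(t)$ and $g(t,\tau)$ are uniformly continuous for $0\le\tau\le t$ and, for some $c,\lambda>0$,

$$
\|D(t)\|\le c,\qquad \|g(t,\tau)\|\le ce^{-\lambda(t-\tau)}.
$$

A family is *uniformly regular* if its members share $c$, $\lambda$, and a modulus of continuity.

For example, consider a linear parameter-varying controller whose state-space matrices are continuous on a compact parameter set. If it is uniformly exponentially stable over all parameter trajectories obeying a fixed rate bound, those trajectories generate a uniformly regular family.

**Definition 2 (Passive and VSP).** A bounded causal linear operator $\mathcal G$ is *passive* if $\mathcal G+\mathcal G^*\succeq0$. For $\delta,\varepsilon>0$, it is *$(\delta,\varepsilon)$-VSP* if

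$$
\operatorname{Re}\langle u,\mathcal Gu\rangle_T\ge\delta\|u\|_{2T}^2+\varepsilon\|\mathcal Gu\|_{2T}^2\qquad\text{for all }u,T.
$$

For an operator, $\operatorname{Re}\mathcal G$ is obtained by taking the entrywise real parts of $D$ and $g$. This operation averages $\mathcal G$ with its complex conjugate, so it preserves passivity and does not increase the norm.

**Definition 3 (Schmidt Cone [8], [10]).** For each $m$, let $\mathsf S_k$ be the cone of finite sums of matrices $ww^*$, where $w=(w_1,\dots,w_m)\in(\mathbb C^n)^m$ and

$$
\dim\operatorname{span}\{w_1,\dots,w_m\}\le k.
$$

Members of $\mathsf S_1$ are called *separable*.

The cone $\mathsf S_k$ is closed because its unit-trace section is the convex hull of a compact set. The cone $\mathsf S_n$ consists of all positive semidefinite matrices.

## III. Problem Formulation

### A. Gain-Scheduling Architecture

With the positive gains of [3] absorbed into the subcontrollers, the gain-scheduled controller is

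$$
\bar{\mathcal G}=\sum_{i=1}^N\Phi_i^{\mathsf T}\mathcal G_i\Phi_i,\qquad 
\Phi_i(t)=\sum_{j=1}^k s_{ij}(t)C_{ij}.\tag{2}
$$

Here the $\mathcal G_i$ are real LTI VSP subcontrollers, $C_{ij}\in\mathbb R^{n\times n}$, and the $s_{ij}$ are real, bounded, piecewise continuous functions of time. The controller (2) is called *$k$-scheduled*. It is *scalar-scheduled* if $\Phi_i=s_iI$, as in [1], [2]. General scheduling matrices correspond to $k=n^2$.

Let $\mathsf C_k$ be the norm closure of the set of $k$-scheduled controllers, with $N$ arbitrary. It is a convex cone. The problem is to determine its regular members.

If $\mathcal G_i$ is only passive, then $\mathcal G_i+\eta I$ is VSP for every $\eta>0$. Adding the subcontroller $\eta I$ with scheduling matrix $I$ enforces the strong activity condition of [3]. These changes are uniformly small when the signals have a common bound, so passive subcontrollers suffice in all constructions below. Since $C_{i1}^{\mathsf T}\mathcal G_iC_{i1}$ is passive, $\mathsf C_1$ is also the closure of the scalar-scheduled controllers.

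**Definition 4 (Online Scheduling).** An assignment of signals to the members of a family is *online* if any two members whose coefficients $D,g$ agree up to time $T$ receive the same signals on $[0,T]$.

### B. Dissipation Matrix Properties

**Definition 5 (Dissipation Matrix).** Given real scalar signals $f_1,\dots,f_m\in\mathcal L_2$, the *dissipation matrix* $X$ of $\mathcal G$ has $n\times n$ blocks defined by

$$
e_p^{\mathsf T}X_{ll'}e_q=\langle f_le_p,(\mathcal G+\mathcal G^*)f_{l'}e_q\rangle .
$$

The operator has *Schmidt number at most $k$* if all of its dissipation matrices belong to $\mathsf S_k$.

For $k=n$, this condition is passivity.

**Lemma 1.** *Every member of $\mathsf C_k$ has Schmidt number at most $k$.*

*Proof.* Since $\mathsf S_k$ is a closed convex cone, it suffices to consider one term of (2). Let $G_i(\jmath\omega)$ be the frequency response of $\mathcal G_i$, and let $v_r(\omega)$ be the columns of $(G_i(\jmath\omega)+G_i(\jmath\omega)^*)^{1/2}$. By Parseval's identity,

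$$
X=\frac1{2\pi}\sum_{r=1}^n\int_{\mathbb R}w^r(w^r)^*\,d\omega,\qquad 
w^r_l(\omega)=\sum_{j=1}^k\overline{\widehat{f_ls_{ij}}(\omega)}\;C_{ij}^{\mathsf T}v_r(\omega),\tag{3}
$$

where the hat denotes the Fourier transform. For fixed $r$ and $\omega$, all blocks $w_l^r$ lie in the span of the $k$ vectors $C_{ij}^{\mathsf T}v_r$. Hence $X\in\mathsf S_k$. ∎

## IV. Main Contribution

The converse of Lemma 1 is established first. The same construction is then used to find the worst-case error of scalar scheduling.

### A. Construction of the Subcontrollers

**Lemma 2.** *Consider a uniformly regular family of passive, possibly complex, operators with $d$ channels, and let $\eta>0$. There are constants $a,B>0$, an integer $Q$, and passive, possibly complex, LTI systems $\mathcal A_1,\dots,\mathcal A_P$ such that each member is within $\eta$ of an operator*

$$
\sum_{p=1}^Ps_p\mathcal A_ps_p+\sum_{q=1}^Qz_q\mathcal F_az_q^*.\tag{4}
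$$

*The signals $s_p(t)\in\mathbb R$ and $z_q(t)\in\mathbb C^d$ are continuous and bounded by $B$. Either one of the following can be arranged.*

*(a) The signals are assigned online.*

*(b) Each $z_q$ takes values in a subspace of dimension at most $k$, provided every member has Schmidt number at most $k$.*

*Proof.* All constants and limits below are uniform over the family. Write $\sigma=t-\tau$, and let $\mu$ be a common nondecreasing modulus of continuity for the maximum norm on $(t,\tau)$.

*Step 1: Smoothing the dissipation.* Let $R(t)=D(t)+D(t)^*$. Testing passivity with narrow pulses gives $R(t)\succeq0$. Set $R(t)=R(0)$ for $t<0$. Define $K(t,\tau)$ to be $g(t,\tau)$ for $t>\tau\ge0$, to be $g(\tau,t)^*$ for $\tau>t\ge0$, and to be zero otherwise.

For $0<h\le1$, put $b=h^{-2}$, and let $\varphi(r)=be^{-br}$ on $[0,h]$ and zero elsewhere. Its integral is $\nu=1-e^{-1/h}$. Define $\kappa=\kappa_R+\kappa_K$ on $\mathbb R^2$ by

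$$
\begin{aligned}
\kappa_R(t,\tau)&=\int\varphi(t-r)\varphi(\tau-r)R(r)\,dr,\\
\kappa_K(t,\tau)&=\iint\varphi(r)\varphi(r')K(t-r,\tau-r')\,dr\,dr'.
\end{aligned}
$$

For fixed $h$, this kernel has three properties.

1. Every sampled matrix $[\kappa(t_l,t_{l'})]$ is positive semidefinite, and belongs to $\mathsf S_k$ in case (b). Indeed, it is the dissipation matrix for the signals $\varphi(t_l-\cdot)$ on $[0,\infty)$, plus the separable matrix $\Gamma\otimes R(0)$, where $\Gamma$ is their Gram matrix on $(-\infty,0)$.
2. The value $\kappa(t,\tau)$ depends only on coefficients up to time $\max\{t,\tau,0\}$.
3. There is a constant $C_1$ with $\|\kappa(t,\tau)\|\le C_1e^{-\lambda|\sigma|}$, since $\varphi$ is bounded and compactly supported. Also, $\kappa$ is uniformly continuous, since $R$ and $K$ define bounded operators and translation of $\varphi$ is continuous in $\mathcal L_2$.

For $t\ge\tau\ge0$, the bound $\|\kappa_K-g\|\le C_0e^{-\lambda\sigma}$ holds with $C_0=c(1+e^\lambda)$. On the region where $\tau\ge h$ and $\sigma>h$, there is the further bound

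$$
\|\kappa_K-g\|\le\mu(h)+c(1-\nu^2).
$$

By (1) and dominated convergence, the contribution of this region to $\|\mathcal V[\kappa_K-g]\|$ tends to zero with $h$. The remaining region contributes at most $C_0\sqrt{2h/\lambda}$, again by (1). Therefore,

$$
\|\mathcal V[\kappa_K-g]\|\to0\qquad\text{as }h\to0.\tag{5}
$$

*Step 2: Realizing the feedthrough.* Let $\eta_0=\eta/5$. Choose an $\eta_0/2$-net $D_1,\dots,D_P$ in the compact set $\{D:\|D\|\le c,\ D+D^*\succeq0\}$. Define $s_p(t)$ by normalizing the numbers $\max\{0,\eta_0-\|D(t)-D_p\|\}$ so that $\sum_ps_p^2(t)=1$. These signals are online and uniformly continuous. With $R_p=D_p+D_p^*$,

$$
\Big\|\sum_ps_p^2(t)D_p-D(t)\Big\|\le\eta_0,\qquad
\Big\|\sum_ps_p(t)s_p(\tau)R_p-R(t)\Big\|\le2\eta_0+\mu_0(\sigma),\tag{6}
$$

where $\mu_0$ is bounded, is independent of $h$, and tends to zero as $\sigma\to0$.

Set $\mathcal A_p=D_p-\tfrac b2R_p\mathcal F_b$. It is passive, because twice the Hermitian part of its frequency response is $R_p\,\omega^2/(\omega^2+b^2)$. Moreover,

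$$
\sum_ps_p\mathcal A_ps_p=\sum_ps_p^2D_p-\mathcal V[\kappa_0],\qquad
\kappa_0(t,\tau)=\tfrac b2e^{-b\sigma}\sum_ps_p(t)s_p(\tau)R_p.
$$

Let $\kappa_1(t,\tau)=\tfrac b2e^{-b\sigma}R(t)$. By (1) and (6), $\|\mathcal V[\kappa_0-\kappa_1]\|\le\eta_0+o(1)$ as $h\to0$.

For $\sigma\ge0$, the autocorrelation $\int\varphi(r)\varphi(r+\sigma)\,dr$ lies between $0$ and $\tfrac b2e^{-b\sigma}$, and its integral over $\sigma\ge0$ is $\nu^2/2$. Since $\|R(r)-R(t)\|\le2\mu(h)$ for $r\in[t-h,t]$, it follows that

$$
\|\mathcal V[\kappa_R-\kappa_1]\|\le\mu(h)+c(1-\nu^2).
$$

Combining these estimates with (5) and (6), fix $h$ so small that

$$
\Big\|\mathcal G-\sum_ps_p\mathcal A_ps_p-\mathcal V[\kappa]\Big\|\le\eta/2.\tag{7}
$$

*Step 3: Covering the infinite horizon with finitely many filters.* By property 3 and (1), fix $a>0$ so small that

$$
\|\mathcal V[(1-e^{-a\sigma})\kappa]\|\le\eta/4.\tag{8}
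$$

For an integer $L\ge1$ and $j\ge0$, define the window $\chi_j(t)=\cos\big(\tfrac\pi2(t/L-j)\big)$ for $|t-jL|\le L$, and zero elsewhere. Then $\sum_j\chi_j^2=1$ on $[0,\infty)$. For $t,\tau\ge0$,

$$
1-\sum_j\chi_j(t)\chi_j(\tau)=\frac12\sum_j\big(\chi_j(t)-\chi_j(\tau)\big)^2\le\frac{\pi^2\sigma^2}{2L^2}.\tag{9}
$$

Let $t_l=l/L$ for $l\in\mathbb Z$. Let $\psi_l$ be the triangular function supported on $[t_l,t_{l+2}]$ with unit peak at $t_{l+1}$, so that $\sum_l\psi_l=1$. Form $X^j=[\kappa(t_l,t_{l'})]$ from the indices $l$ with $\chi_j\psi_l\not\equiv0$ on $\mathbb R$, in increasing order. Their number $m$ is independent of $j$.

Next, choose vectors $w^{j,r}$, with $r$ ranging over a fixed finite set, such that $Y^j=\sum_rw^{j,r}(w^{j,r})^*$ satisfies $\|Y^j-X^j\|\le1/L$.

- For (a), use the columns of the lower triangular Cholesky factor of $X^j$, taking a zero column at each zero pivot. The block $w_l^{j,r}$ then depends only on samples of $\kappa$ at times no later than $t_l$.
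- For (b), take a finite $1/L$-net in the compact set $\{X\in\mathsf S_k:\|X\|\le mC_1\}$, and let $Y^j$ be a net point nearest to $X^j$. Decompose each net point as in Definition 3, and list all the resulting vectors as $w^r$. Set $w^{j,r}=w^r$ if this vector comes from $Y^j$, and $w^{j,r}=0$ otherwise.

For $i\in\{0,1,2\}$, define

$$
z_{i,r}(t)=\sum_{j\equiv i\ (\mathrm{mod}\ 3)}\chi_j(t)\sum_l\psi_l(t)w_l^{j,r}.
$$

These signals are continuous. In case (a) they are online, since $\psi_l(t)\ne0$ implies $t_l<t$. In case (b), $z_{i,r}$ takes values in the span of the blocks of $w^r$.

Let $Z(t,\tau)=\sum_{i,r}z_{i,r}(t)z_{i,r}(\tau)^*$. Distinct windows in one residue class are separated by at least $L$. Thus, for $|\sigma|\le L$,

$$
Z(t,\tau)=\sum_j\chi_j(t)\chi_j(\tau)\sum_{l,l'}\psi_l(t)\psi_{l'}(\tau)Y^j_{ll'}.\tag{10}
$$

By (9), (10), and uniform continuity, $Z\to\kappa$ uniformly on every strip $\{t\ge\tau\ge0,\ \sigma\le\sigma_0\}$ as $L\to\infty$.

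Setting $\tau=t$ in (10) gives $\sum_{i,r}\|z_{i,r}(t)\|^2\le d(C_1+1)$. This bounds the signals. By the Cauchy–Schwarz inequality, it also gives $\|Z(t,\tau)\|\le d(C_1+1)$ for all $t,\tau\ge0$, independently of $L$. Since $a$ is fixed, (1) and dominated convergence give

$$
\|\mathcal V[e^{-a\sigma}(Z-\kappa)]\|\le\eta/4
$$

for sufficiently large $L$. Finally, $\mathcal V[e^{-a\sigma}Z]=\sum_{i,r}z_{i,r}\mathcal F_az_{i,r}^*$. Together with (7) and (8), this proves the lemma. ∎

Splitting $k$ complex signals into real and imaginary parts would require $2k$ scheduling signals. The next lemma avoids this doubling by averaging out modulation products, in the spirit of the $N$-path filter [16].

**Lemma 3.** *Let $a,B,\eta>0$ and $V\in\mathbb C^{n\times k}$, with $1\le k\le n$. There is a finite bank of subcontrollers with the following property. For every continuous $\zeta:[0,\infty)\to\mathbb C^k$ bounded by $B$, the operator $\operatorname{Re}(V\zeta\,\mathcal F_a\,\zeta^*V^*)$ is within $\eta$ of a $k$-scheduled controller using this bank. The signals are continuous and depend at time $t$ only on $t$ and $\zeta(t)$. For $k=1$, the controller is scalar-scheduled.*

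*Proof.* For $l=1,\dots,M$, define

$$
s_l(t)=2\operatorname{Re}\big(\zeta(t)e^{-\jmath\pi lt}\big)\in\mathbb R^k.
$$

If $k=1$, set $\Phi_l=s_lI$ and $v=V$. Otherwise, set $v=e_1+\jmath e_2$ and

$$
\Phi_l^{\mathsf T}=\begin{bmatrix}(\operatorname{Re}V)s_l&(\operatorname{Im}V)s_l&0&\cdots&0\end{bmatrix}.
$$

In both cases, $\Phi_l$ uses $k$ real signals and $\Phi_l^{\mathsf T}v=Vs_l$.

Let $\mathcal G_l$ have impulse response $M^{-1}\operatorname{Re}(vv^*e^{(\jmath\pi l-a)t})$. It is the real part of a passive LTI system, and so is passive. The kernel of $\sum_l\Phi_l^{\mathsf T}\mathcal G_l\Phi_l$ is $e^{-a(t-\tau)}\operatorname{Re}(VW(t,\tau)V^*)$, where

$$
W(t,\tau)=\frac1M\sum_ls_l(t)s_l(\tau)^{\mathsf T}e^{\jmath\pi l(t-\tau)}.
$$

Put $d_M(t)=M^{-1}\sum_le^{2\pi\jmath lt}$. Since $s_l(t)e^{\jmath\pi lt}=\zeta(t)+\bar\zeta(t)e^{2\pi\jmath lt}$,

$$
\begin{aligned}
W(t,\tau)-\zeta(t)\zeta(\tau)^*={}&\bar\zeta(t)\zeta(\tau)^*d_M(t)+\zeta(t)\zeta(\tau)^{\mathsf T}d_M(-\tau)\\
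&+\bar\zeta(t)\zeta(\tau)^{\mathsf T}d_M(t-\tau).
\end{aligned}
$$

Now $|d_M|\le1$, and orthogonality bounds the integral of $|d_M|$ over any unit interval by $M^{-1/2}$. For each of the three terms, at least one factor in (1) therefore gains a factor $M^{-1/2}$. The total error is at most

$$
\frac{3B^2\|V\|^2}{1-e^{-a}}\,M^{-1/4},
$$

which tends to zero as $M\to\infty$. ∎

### B. Controllers Attainable with $k$ Scheduling Signals

**Theorem 1.** *Let $1\le k\le n$. A real regular controller belongs to $\mathsf C_k$ if and only if it has Schmidt number at most $k$. In particular, it is a limit of scalar-scheduled controllers if and only if all of its dissipation matrices are separable.*

*Proof.* Necessity is Lemma 1. Conversely, the condition implies passivity. Apply Lemma 2(b) and take the real part of (4), which does not increase the error. The terms $s_p(\operatorname{Re}\mathcal A_p)s_p$ belong to $\mathsf C_1\subseteq\mathsf C_k$. Each $z_q$ can be written as $V_q\zeta_q$, where $V_q$ has $k$ orthonormal columns. Lemma 3 then places the remaining terms in $\mathsf C_k$. Letting $\eta\to0$ completes the proof. ∎

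**Corollary 1.** *The inclusions $\mathsf C_1\subset\mathsf C_2\subset\dots\subset\mathsf C_n$ are strict, even among regular VSP controllers.*

*Proof.* Let $k<n$, and let $f_p$ be a smooth real pulse of unit norm supported in $(p-1,p)$. With $\Phi=\operatorname{diag}(f_1,\dots,f_{k+1},0,\dots,0)$, consider

$$
\mathcal G=\delta I+\Phi\,\mathbf e\mathcal F_a\mathbf e^{\mathsf T}\Phi,\qquad a,\delta>0.\tag{11}
$$

This controller is regular, VSP, and in $\mathsf C_{k+1}$. As $a,\delta\to0$, its dissipation matrix for $f_1,\dots,f_{k+1}$ tends to $ww^*$, where $w=(e_1,\dots,e_{k+1})$. Every positive semidefinite summand of $ww^*$ is a multiple of it, so $ww^*\notin\mathsf S_k$. Since $\mathsf S_k$ is closed, $\mathcal G\notin\mathsf C_k$ for small $a$ and $\delta$. ∎

**Theorem 2.** *For every uniformly regular family of real passive controllers and every $\eta>0$, a single finite bank of LTI VSP subcontrollers approximates each member within $\eta$ using continuous diagonal scheduling matrices assigned online.*

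*Proof.* Apply Lemma 2(a) and take real parts. The first sum in (4) uses the scheduling matrices $s_pI$. For $z_q=x+\jmath y$ with $x,y$ real,

$$
\operatorname{Re}(z_q\mathcal F_az_q^*)=x\mathcal F_ax^{\mathsf T}+y\mathcal F_ay^{\mathsf T}.
$$

These are two copies of the passive subcontroller $\mathbf e\mathcal F_a\mathbf e^{\mathsf T}$, scheduled by $\operatorname{diag}(x)$ and $\operatorname{diag}(y)$. ∎

### C. Worst-Case Error of Scalar Scheduling

**Theorem 3.** *Let $n\ge2$ and $\delta,\varepsilon>0$, with $4\delta\varepsilon\le1$, and define*

$$
\Delta=\frac1{2\varepsilon}\max\Big\{0,\ \sqrt{1-4\delta\varepsilon}-\frac1n\Big\}.
$$

*(i) For every uniformly regular family of real $(\delta,\varepsilon)$-VSP controllers and every $\eta>0$, a single finite bank of LTI VSP subcontrollers approximates each member within $\Delta+\eta$ using continuous scalar signals assigned online.*

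*(ii) There is a real regular $(\delta,\varepsilon)$-VSP controller whose distance from $\mathsf C_1$ equals $\Delta$.*

*Consequently, all real regular $(\delta,\varepsilon)$-VSP controllers are limits of scalar-scheduled controllers if and only if $4\delta\varepsilon\ge1-1/n^2$.*

*Proof.* Put $\rho=\sqrt{1-4\delta\varepsilon}$. Completing the square in Definition 2 shows that $\mathcal G$ is $(\delta,\varepsilon)$-VSP if and only if

$$
\mathcal G=\frac1{2\varepsilon}(I+\rho\mathcal H)\quad\text{for some causal }\mathcal H\text{ with }\|\mathcal H\|\le1.\tag{12}
$$

The case $\rho=0$ is immediate, so assume $\rho>0$.

*(i)* With $\rho'=\min\{\rho,1/n\}$, the controller $\mathcal G$ is within $\Delta$ of

$$
\frac1{2\varepsilon}\big[(1-n\rho')I+\rho'(nI+\mathcal H)\big].
$$

It therefore suffices to approximate $nI+\mathcal H$ arbitrarily well, online and with a fixed bank. The entries $\mathcal H_{pq}$ are scalar causal contractions, and

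$$
nI+\mathcal H=\sum_{p,q}\Big[\tfrac12(E_{pp}+E_{qq})+\mathcal H_{pq}E_{pq}\Big].\tag{13}
$$

A term with $p=q$ equals $e_p(1+\mathcal H_{pp})e_p^{\mathsf T}$, and $1+\mathcal H_{pp}$ is passive.

For $p\ne q$, fix an integer $J\ge2$. For each $(J+1)$th root of unity $\theta$, let

$$
v_\theta=e_p+\theta e_q,\qquad
\mathcal Z_\theta=\frac12+\sum_{j=1}^{J-1}\Big(1-\frac jJ\Big)\theta^j(\mathcal H_{pq})^j.
$$

By the Sz.-Nagy dilation theorem [17, Theorem 1.1], there is a unitary $\mathcal U$ on a larger Hilbert space such that $\mathcal U^j$ compresses to $(\mathcal H_{pq})^j$ for all $j\ge0$. Hence $\mathcal Z_\theta+\mathcal Z_\theta^*$ is the compression of the Fejér sum

$$
\sum_{|j|<J}\Big(1-\frac{|j|}J\Big)(\theta\mathcal U)^j=\frac1J\Big(\sum_{j=0}^{J-1}(\theta\mathcal U)^j\Big)^*\Big(\sum_{j=0}^{J-1}(\theta\mathcal U)^j\Big)\succeq0,
$$

so $\mathcal Z_\theta$ is passive. Since $v_\theta v_\theta^*=E_{pp}+E_{qq}+\bar\theta E_{pq}+\theta E_{qp}$, averaging over $\theta$ gives

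$$
\frac1{J+1}\sum_\theta v_\theta\mathcal Z_\theta v_\theta^*=\tfrac12(E_{pp}+E_{qq})+\Big(1-\frac1J\Big)\mathcal H_{pq}E_{pq}.
$$

Thus (13) is within $n^2/J$ of a finite sum of terms $v\mathcal Zv^*$. Each $v$ is fixed, and each $\mathcal Z$ is a passive scalar operator given by a fixed polynomial in one entry of $\mathcal H$.

The product of two regular operators has feedthrough $D_1D_2$ and kernel

$$
D_1(t)g_2(t,\tau)+g_1(t,\tau)D_2(\tau)+\int_\tau^tg_1(t,r)g_2(r,\tau)\,dr.
$$

This kernel is bounded by $c^2(2+t-\tau)e^{-\lambda(t-\tau)}$. It is uniformly continuous on each strip $t-\tau\le\sigma_0$, and hence on the whole domain. It involves only coefficients up to time $t$. Each $\mathcal Z$ therefore ranges over a uniformly regular family, and its coefficients are available online.

Apply Lemma 2(a) with $d=1$ to each of these families. Multiply (4) by $v$ on the left and $v^*$ on the right, and take real parts. The terms $s_p\operatorname{Re}(v\mathcal A_pv^*)s_p$ already use scalar signals, and Lemma 3 with $k=1$ approximates the other terms. All subcontrollers are independent of the member of the family, and all signals are online.

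*(ii)* Choose smooth real pulses $f_1,\dots,f_n$ of unit norm with disjoint supports in $(0,1)$. Let $f_{j,p}(t)=f_p(t-j)$, and define

$$
\mathcal Wu=\sum_{j\ge0}\sum_{p,q}f_{j+1,p}\,e_q\,\langle f_{j,q}e_p,u\rangle .
$$

This operator delays by one period while exchanging the pulse index with the channel index. It maps one orthonormal system to another and vanishes on the orthogonal complement, so $\|\mathcal W\|=1$. Its kernel is bounded, Lipschitz, and supported in $0<t-\tau<2$. By (12),

$$
\mathcal G_\star=\frac1{2\varepsilon}(I-\rho\mathcal W)
$$

is regular and $(\delta,\varepsilon)$-VSP.

Define the orthonormal signals $\phi_p=J^{-1/2}\sum_{j=0}^{J-1}f_{j,p}$ and, for real operators, the functional

$$
\ell(\mathcal G)=\sum_{p,q}\langle\phi_pe_q,\mathcal G\phi_qe_p\rangle .
$$

This is the flip test of [8]. Directly,

$$
|\ell(\mathcal G)|\le n^2\|\mathcal G\|,\qquad \ell(I)=n,\qquad \ell(\mathcal W)=n^2(1-1/J).
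$$

In terms of the dissipation matrix for $\phi_1,\dots,\phi_n$, one has $2\ell=\sum_{p,q}e_q^{\mathsf T}X_{pq}e_p$. For $X=ww^*$ with $w_p=\xi_pv$, this sum equals $|\sum_p\xi_p\bar v_p|^2$. Lemma 1 therefore gives $\ell(\bar{\mathcal G})\ge0$ for every $\bar{\mathcal G}\in\mathsf C_1$. Consequently,

$$
\|\bar{\mathcal G}-\mathcal G_\star\|\ge-\frac{\ell(\mathcal G_\star)}{n^2}=\frac1{2\varepsilon}\Big[\rho\Big(1-\frac1J\Big)-\frac1n\Big].
$$

Letting $J\to\infty$ shows that the distance is at least $\Delta$. Part (i) gives the reverse inequality. ∎

### D. Discussion

The bound $\Delta$ is approached by actual matrix-scheduled controllers. To see this for $\Delta>0$, replace $\rho$ in $\mathcal G_\star$ by a slightly smaller number and apply Theorem 2 with a sufficiently small error. By (12), the resulting controller is still $(\delta,\varepsilon)$-VSP, and it is arbitrarily close to $\mathcal G_\star$.

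The gap also remains visible in closed loop. For the static passive plant $I$, let $\mathcal S=(I+\mathcal G_\star)^{-1}$ and $\bar{\mathcal S}=(I+\bar{\mathcal G})^{-1}$, and put $\gamma=\|I+\mathcal G_\star\|$. The identity $\bar{\mathcal G}-\mathcal G_\star=(I+\mathcal G_\star)(\mathcal S-\bar{\mathcal S})(I+\bar{\mathcal G})$ implies

$$
\|\mathcal S-\bar{\mathcal S}\|\ge\frac{\Delta}{\gamma(\gamma+\Delta)}\qquad\text{for all }\bar{\mathcal G}\in\mathsf C_1.
$$

The constant $1/n$ is the separable radius of [13, Corollary 8.4] and [15, Theorem 3.6]. The treatment of the off-diagonal terms in (13) is a causal counterpart of the two-block separability result in [12]. What Theorem 3 adds is that this radius is unchanged when the decomposition must use a fixed finite bank of LTI systems, real bounded signals, and no preview.

Lemma 1 provides a convenient necessary test. Transposing every block of a separable matrix leaves it positive semidefinite [9]. Hence, if $D+\mathcal V[g]$ belongs to $\mathsf C_1$, the controller with coefficients $D(t)^{\mathsf T}$ and $g(t,\tau)^{\mathsf T}$ must also be passive.

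Finally, the additional freedom comes from independent signals rather than from off-diagonal entries. In the example of [3], the triangular scheduling matrix is one signal times a constant matrix, so its branch belongs to $\mathsf C_1$. Only the two diagonal scheduling matrices, which use two signals each, could place that controller outside $\mathsf C_1$.

## V. Application Example

### A. Controller Description

Let $n=2$, and let $f_1,f_2$ be smooth real pulses of unit norm supported in $(0,1)$ and $(1,2)$, respectively. For $k=1$, the controller (11) is

$$
\dot x=-ax+f_1u_1+f_2u_2,\qquad y=\begin{bmatrix}f_1\\f_2\end{bmatrix}x+\delta u .
$$

It describes a handover between two joints. A leaky integrator first serves joint 1, and its state is then passed to joint 2. The idle joint receives only the damping $\delta$.

### B. Comparison

Every $\bar{\mathcal G}\in\mathsf C_1$ satisfies

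$$
\langle f_2e_2,\bar{\mathcal G}f_1e_1\rangle\le\langle f_1e_2,\bar{\mathcal G}f_1e_2\rangle+\langle f_2e_1,\bar{\mathcal G}f_2e_1\rangle .\tag{14}
$$

Indeed, by causality, twice the difference between the right and left sides is

$$
e_2^{\mathsf T}X_{11}e_2+e_1^{\mathsf T}X_{22}e_1-2\operatorname{Re}(e_2^{\mathsf T}X_{21}e_1).
$$

For $X=ww^*$ with $w=(\xi_1v,\xi_2v)$, this is at least $(|\xi_1v_2|-|\xi_2v_1|)^2$. Lemma 1 then gives (14).

Thus a scalar-scheduled controller can transfer memory between the joints only by also absorbing energy at the idle joints. For the handover controller, the left side of (14) is at least $e^{-2a}$, while the right side is $2\delta$. Its distance from scalar scheduling is therefore at least $(e^{-2a}-2\delta)/3$, regardless of the number of subcontrollers.

### C. Scheduling Without Preview

Theorem 1 cannot be made online for $k=1$. Let

$$
U_1=\begin{bmatrix}1&0\\0&-1\end{bmatrix},\qquad U_2=\begin{bmatrix}0&1\\1&0\end{bmatrix},\qquad
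\mathcal G^{(i)}=\sum_\pm(f_1\pm f_2)\frac{I\pm U_i}2\mathcal F_a(f_1\pm f_2).
$$

Both controllers belong to $\mathsf C_1$, and their coefficients agree up to time 1. As $a\to0$, their dissipation matrices for $f_1,f_2$ tend to $\begin{bmatrix}I&U_i\\U_i&I\end{bmatrix}$.

Suppose that two scalar-scheduled controllers share a bank and have the same signals on $[0,1]$. In (3), their vectors have the form $(\xi_0v,\xi_iv)$, $i=1,2$, with common $\xi_0$ and $v$. Since $(v^*U_1v)^2+(v^*U_2v)^2\le\|v\|^4$, the Cauchy–Schwarz inequality shows that their dissipation matrices satisfy

$$
\Big|\sum_{i=1}^2\operatorname{tr}\big(U_iX^{(i)}_{21}\big)\Big|^2\le\operatorname{tr}X^{(1)}_{11}\sum_{i=1}^2\operatorname{tr}X^{(i)}_{22}.
$$

For $\mathcal G^{(1)}$ and $\mathcal G^{(2)}$, the left side tends to 16 and the right side to 8. For small $a$, this pair therefore cannot be approximated arbitrarily well by a common bank with online scalar signals. By Theorem 2, online diagonal scheduling matrices can do so.

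## VI. Closing Remarks

For LTI subcontrollers and exogenous signals, the regular controllers attainable in the limit with $k$ signals per subcontroller are those of Schmidt number at most $k$. Each additional signal enlarges this class until $k=n$, where diagonal scheduling matrices suffice. The worst-case error of scalar scheduling over regular $(\delta,\varepsilon)$-VSP controllers is given exactly by Theorem 3.

The constructions may require many subcontrollers and rapidly varying signals. The best error under limits on these resources, the worst-case error for $1<k<n$, and the effect of state-dependent scheduling are not determined here.
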